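# SHARP BOUNDS IN THE CORONA PROBLEM WITH FINITELY MANY ZEROES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $A=(a_1,\dots,a_N)$ be an $N$-tuple of bounded analytic functions on the unit disk $\mathbf D$. Write $|A|$ for its pointwise Euclidean norm and $A\cdot h$ for $\sum a_jh_j$. Carleson's Corona theorem [4] says that if $0<\delta\le |A|\le1$, then $A\cdot h=\varkappa$ has an analytic solution with $|h|\le 1$ for some constant $\varkappa>0$. The best $\varkappa$ that can be guaranteed is $\delta^2$ up to a logarithmic factor. It is at least $c\delta^2/\log(2/\delta)$ by Uchiyama [12], and for small $\delta$ it is at most $C\delta^2/\log\log(1/\delta)$ by Treil [9].

An optimization problem led Helton [8] to the more general equation

$$A\cdot h=\varkappa\varphi,\qquad h\in H^\infty(\mathbf C^N),\quad |h|\le1,\quad \varphi\text{ a Blaschke product of order}\le M. \tag{1.1}$$

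Let $\varkappa_M(A)$ be the largest $\varkappa$ for which (1.1) can be solved. Let $\lambda_0\le\lambda_1\le\cdots$ be the min-max values of the operator $\tau=\sum T_{a_j}T_{a_j}^*$ on $H^2$, where $T_a$ is the Toeplitz operator. Helton's theorem, which rests on [2], gives

$$\varkappa_M(A)^2=\lambda_M. \tag{1.2}$$

Indeed (1.1) implies $\tau\ge\varkappa^2T_\varphi T_\varphi^*$, and for $0<\varkappa^2<\lambda_M$ Corollary 1.2 of [8], applied to $A/\varkappa$, solves (1.1).

Helton asked [8, §4, Remark (3)] for a pointwise condition which controls $\varkappa$ as Carleson's does. One of his two candidates is

$$\delta|B|\le|A|\le1\ \text{ on }\mathbf D\quad\text{for some Blaschke product }B\text{ of order }L. \tag{1.3}$$

This article determines how much (1.3) yields. For $0\le L\le M$ and $0<\delta\le1$ let $K(L,M,\delta)$ be the infimum of $\varkappa_M(A)$ over all $N$ and all $A$ satisfying (1.3). Its size is governed by the number

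$$p=\frac{M+1}{M+1-L}.$$

**THEOREM 1.1.** (1) *If $p>2$, that is, if $M+1<2L$, then*

$$\frac{p-2}{400\,p}\cdot\frac{\delta^p}{\sqrt p}\ \le\ K(L,M,\delta)\ \le\ \frac{\delta^p}{\sqrt p}.$$

(2) *If $p\le2$, then*

$$\frac{\delta^2}{1000\log(2/\delta)}\ \le\ K(L,M,\delta)\ \le\ K(0,0,\delta).$$

Together with Treil's bound for $K(0,0,\delta)$, this shows that the best exponent of $\delta$ is $\max(p,2)$ for every $L$ and $M$. For $p\ge3$ it gives $K$ up to an absolute constant. For $p>2$ we also find the best constant as $\delta\to0$. Put

$$c_p=\left(\frac{(p-1)^{p-1}}{p^{\,p}}\right)^{1/2}.$$

**THEOREM 1.2.** *Given $p_0>2$ and $0<\varepsilon<1$ there is an $R$ such that*

$$(1-\varepsilon)\,c_p\delta^p\le K(L,M,\delta)\le(1+\varepsilon)\,c_p\delta^p$$

*whenever $p\ge p_0$ and $\log(1/\delta)\ge R\,(M+1-L)$.*

Helton's question concerns $M=L$, where the two theorems read as follows.

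**COROLLARY 1.3.** *For $L\ge2$ and $0<\delta\le1$,*

$$\frac{\delta^{L+1}}{1200\sqrt{L+1}}\le K(L,L,\delta)\le\frac{\delta^{L+1}}{\sqrt{L+1}}.$$

*As $\delta\to0$, uniformly in $L\ge2$,*

$$K(L,L,\delta)=(1+o(1))\,\frac{L^{L/2}}{(L+1)^{(L+1)/2}}\,\delta^{L+1}.$$

The closest earlier results concern ideals of $H^\infty$. By Wolff's theorem [6, Chapter VIII], (1.3) puts $B^3$ in the ideal generated by the $a_j$. Treil's refinement [10] (see also [7]) gives $K\ge c(\varepsilon)\,\delta^2\log^{-1-\varepsilon}(2/\delta)$ for $M\ge3L$. One cannot replace $B^3$ by $B^2$ in such theorems [9], and we know of no published lower bound for $K$ when $M<3L$. For the polynomial Bézout equation with one polynomial held fixed, exponents determined by multiplicities of zeroes appear in [5].

The upper bounds come from two examples (§2). The lower bounds are proved without solving a $\bar\partial$-equation. An eigenvector of $\tau$ produces a function with winding number at least $M+1$ (§3). An argument principle for nearly analytic functions (§4) shows that this is impossible when the eigenvalue is too small (§§5, 6).

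Throughout, $\mathbf T$ is the unit circle, wno is the winding number about $0$ along $\mathbf T$, and $\Delta=\partial\bar\partial$. The inner product of $\mathbf C^N$ is $\langle\ ,\ \rangle$. The vector $v\wedge w$ has entries $v_iw_j-v_jw_i$, $i<j$, so that

$$\langle v\wedge w,\,v'\wedge w'\rangle=\langle v,v'\rangle\langle w,w'\rangle-\langle v,w'\rangle\langle w,v'\rangle. \tag{1.4}$$

## 2. TWO EXAMPLES

**EXAMPLE 2.1.** Suppose $p>1$. For $0<t\le1/p$ let

$$A(z)=\big(\sqrt t,\ \sqrt{1-t}\,z^{M+1}\big).$$

If $A\cdot h=\varkappa\varphi$ with $|h|\le1$ and $\varkappa>\sqrt t$, then by Rouché's theorem the finite Blaschke product $\varphi$ has as many zeroes as $\varkappa\varphi-\sqrt t\,h_1=\sqrt{1-t}\,z^{M+1}h_2$. Hence $\varkappa_M(A)\le\sqrt t$.

The inequality of the arithmetic and geometric means, with weights $1/p$ and $1-1/p=L/(M+1)$, gives

$$|A(z)|^2\ge\big(t(1-t)^{p-1}/c_p^2\big)^{1/p}|z|^{2L}.$$

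The function $t(1-t)^{p-1}$ increases from $0$ to $c_p^2$ on $[0,1/p]$. Choose $t$ so that it equals $c_p^2\delta^{2p}$. Then (1.3) holds with $B=z^L$. Since $(1-t)^{p-1}\ge pc_p^2$, we have $t\le\delta^{2p}/p$. This in turn gives $(1-t)^{p-1}\ge1-pt\ge1-\delta^{2p}$. Therefore

$$K(L,M,\delta)\le\frac{\delta^p}{\sqrt p},\qquad\text{and for }\delta<1,\qquad K(L,M,\delta)\le\frac{c_p\delta^p}{\sqrt{1-\delta^{2p}}}. \tag{2.1}$$

**EXAMPLE 2.2.** If $\delta\le|A|\le1$, then $A(z^{M+1})$ satisfies (1.3) with any $B$. Its operator $\tau$ is unitarily equivalent to the direct sum of $M+1$ copies of that of $A$. By (1.2) its $\varkappa_M$ equals $\varkappa_0(A)$. Thus $K(L,M,\delta)\le K(0,0,\delta)$.

These examples prove all the upper bounds in Theorems 1.1 and 1.2.

## 3. EIGENVECTORS AND WINDING NUMBERS

The following lemma adapts the Schmidt pair argument of Adamjan, Arov and Kreĭn [1] to the operator $\tau$.

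**LEMMA 3.1.** *Suppose that $A$ is analytic near $\overline{\mathbf D}$ and that $\varkappa=\varkappa_M(A)$ satisfies $0<\varkappa<\min_{\mathbf T}|A|$. Then there is a $\mathbf C^N$-valued function $F$, analytic near $\overline{\mathbf D}$, such that*

$$|F|=1\ \text{ and }\ |F\wedge A|=\varkappa\ \text{ on }\mathbf T,\qquad \operatorname{wno}\langle A,F\rangle\ge M+1.$$

*Proof.* The operator $\tau-T_{|A|^2}$ is compact, so $\varkappa^2=\lambda_M$ lies below the essential spectrum of $\tau$. It is therefore an eigenvalue. Let $E$ be its eigenspace, let $r=\dim E$, and let $j$ be the number of smaller eigenvalues, counted with multiplicity. Then $j+r\ge M+1$.

For $k\in E$ define functions on $\mathbf T$ by

$$y_k=P_{H^2}(\bar Ak),\qquad x_k=A\bar k-\bar y_k\in zH^2(\mathbf C^N).$$

The eigenvalue equation is $A\cdot y_k=\varkappa^2k$. Hence

$$\langle A,x_k\rangle=(|A|^2-\varkappa^2)k\quad\text{on }\mathbf T. \tag{3.1}$$

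The Taylor coefficients of $x_k$ decay geometrically, because those of $A$ do. So $x_k$ is analytic near $\overline{\mathbf D}$. By (3.1) the same is true of $k$, and then of $y_k$.

For $k,l\in E$ and $n\ge0$ the $L^2$ inner products satisfy

$$(z^ny_k,y_l)=(z^nA\cdot y_k,\,l)=\varkappa^2(z^nk,l).$$

Interchanging $k$ and $l$ gives the equality of the outer terms for $n<0$ too. Thus

$$\langle y_k,y_l\rangle=\varkappa^2k\bar l\quad\text{on }\mathbf T. \tag{3.2}$$

It follows that $|y_k/k-y_l/l|^2=0$ on $\mathbf T$ for nonzero $k,l$. So the meromorphic function $\Theta=y_k/k$ does not depend on $k$. It has $|\Theta|=\varkappa$ on $\mathbf T$ and $A\cdot\Theta=\varkappa^2$.

Let $\varphi$ be the Blaschke product of least order $d$ for which $\varphi\Theta$ is analytic in $\mathbf D$. Then $h=\varphi\Theta/\varkappa$ satisfies $|h|\le1$ and $A\cdot h=\varkappa\varphi$. So $\lambda_d\ge\varkappa^2$, which means $d\ge j$. Every $k\in E$ is divisible by $\varphi$, since $k\Theta$ is analytic. Choose $k\ne0$ in $E$ so that $k/\varphi$ vanishes to order at least $r-1$ at the origin. This $k$ has at least $j+r-1\ge M$ zeroes in $\mathbf D$.

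Write $k=\varphi_1k_1$, where $\varphi_1$ is a Blaschke product of order at least $M$ and $k_1$ has no zeroes in $\mathbf D$. Let $\rho$ be an outer function with $|\rho|^2=|A|^2-\varkappa^2$ on $\mathbf T$. It is analytic and zero free near $\overline{\mathbf D}$. Put

$$F=\frac{x_k}{z\rho k_1}.$$

From (3.2) and the eigenvalue equation we get $|x_k|^2=(|A|^2-\varkappa^2)|k|^2$ on $\mathbf T$. So $|F|=1$ there, and $F$ has no poles on $\overline{\mathbf D}$. By (3.1),

$$\langle A,F\rangle=z\rho\,\varphi_1\,k_1/\bar k_1\quad\text{on }\mathbf T.$$

This has modulus $|\rho|$, so $|F\wedge A|=\varkappa$ on $\mathbf T$ by (1.4). A zero $\xi\in\mathbf T$ of $k_1$ contributes the factor $(z-\xi)/\overline{(z-\xi)}=-\xi z$ to $k_1/\bar k_1$. Hence $\operatorname{wno}(k_1/\bar k_1)\ge0$, and the lemma follows. Q.E.D.

*In proving the lower bounds we may assume the hypotheses of Lemma 3.1.* To see this, let $A$ satisfy (1.3) and let $z_i$ be the zeroes of $B$. For $r<1$ close to $1$ let $B_r$ be the Blaschke product with zeroes $z_i/r$. Then $|B(rz)/B_r(z)|\to1$ uniformly on $\mathbf D$ as $r\to1$. So for any $\delta'<\delta$ the function $A(rz)$ satisfies (1.3) with $B_r$ and $\delta'$ once $r$ is near $1$. A locally uniform limit of Blaschke products of order at most $M$ is again one, so normal families give

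$$\varkappa_M(A)\ge\limsup_{r\to1}\varkappa_M(A(r\,\cdot)).$$

Our lower bounds are continuous in $\delta$, and their hypotheses persist when $\delta$ decreases. Thus we may take $A$ analytic near $\overline{\mathbf D}$.

The $a_j$ then have at most $L$ common zeroes in $\mathbf D$ and none on $\mathbf T$. Bézout's identity for functions analytic near $\overline{\mathbf D}$ gives $\varkappa_M(A)>0$. If $\varkappa_M(A)\ge\delta$ there is nothing to prove, and otherwise $\varkappa_M(A)<\min_{\mathbf T}|A|$.

## 4. AN ARGUMENT PRINCIPLE

Let $\Omega$ be a bounded open set with smooth boundary. For $f$ continuous on $\overline\Omega$ let $Gf$ be its Green potential, normalized by $\Delta Gf=-f$ in $\Omega$ and $Gf=0$ on $\partial\Omega$. Define

$$\|f\|_*=\sup_\Omega G|f|.$$

We use three standard facts.

(i) *If $e$ is real and smooth on $\overline\Omega$ and $0\le f\le\Delta e+f_1$, then $\|f\|_*\le\sup e-\inf e+\|f_1\|_*$.* This holds because $e+G\Delta e$ is the harmonic function with the boundary values of $e$.

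(ii) $\|f_1f_2\|_*^2\le\|f_1^2\|_*\,\|f_2^2\|_*$, by the Cauchy–Schwarz inequality.

(iii) *If $f\ge0$ and $\chi$ are real and smooth on $\overline\Omega$, and $\chi=0$ on $\partial\Omega$, then $\int_\Omega f\chi^2\le\|f\|_*\int_\Omega|\partial\chi|^2$.* To see this put $V=Gf+t$ with $t>0$. Integration by parts gives

$$\int\frac{f\chi^2}V=\int|\partial\chi|^2-\int\Big|\partial\chi-\chi\frac{\partial V}V\Big|^2\le\int|\partial\chi|^2,$$

and we let $t\to0$.

Call a smooth multivalued function $g$ *multiplicative* if its branches differ by constant factors of modulus one. Then $|g|$, $|\bar\partial g|$ and $|\Delta g|$ are single valued. Where $g\ne0$, the form $d\arg g$ is single valued and closed.

**LEMMA 4.1.** *Let $t_0\ge0$ and $0<c\le1$. Let $g$ be multiplicative and zero free near $\overline\Omega$, and put $u=\log|g|$. Suppose that $t_0\le u\le t_0+c$ on $\Omega$, and that $\partial\Omega=\Gamma\cup\Gamma'$ with $u=t_0$ on $\Gamma$ and $u=t_0+c$ on $\Gamma'$. Orient $\Gamma$ as part of $\partial\Omega$. If*

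$$\big\||\bar\partial g|^2\big\|_*^{1/2}\le\frac c{10}\qquad\text{and}\qquad\|\Delta g\|_*\le\frac c{10}, \tag{4.1}$$

*then $\int_\Gamma d\arg g\le0$.*

The two quantities in (4.1) correspond to the two Carleson measures in Wolff's proof of the Corona theorem [6, Chapter VIII].

*Proof.* Put $\mu=\bar\partial g/g$. Locally $2\partial u=\partial\log g+\bar\mu$ and $\Delta\log g=\Delta g/g-\mu\,\partial\log g$. Hence

$$\Delta u=\operatorname{Re}(\Delta g/g)-2\operatorname{Re}(\mu\,\partial u)+|\mu|^2.$$

Write $\|\Delta u\|_*=Dc$ and $\||\partial u|^2\|_*^{1/2}=Qc$. Since $|g|\ge1$ and $c\le1$, (4.1) and (ii) give

$$D\le0.11+0.2\,Q.$$

With $v=u-t_0-c/2$ we have $2|\partial u|^2\le\Delta(v^2)+c|\Delta u|$. So (i) gives $2Q^2\le\frac14+D\le0.36+0.2\,Q$. Consequently $Q\le\frac12$ and $D\le0.21$.

Let $H$ be harmonic in $\Omega$ and equal to $u$ on $\partial\Omega$. It is smooth on $\overline\Omega$. The difference $w=u-H=-G\Delta u$ satisfies $|w|\le Dc$. Apply $G$ to the identity $2|\partial w|^2=\Delta(w^2)-2w\Delta u$. Since $G\Delta(w^2)=-w^2\le0$, we obtain

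$$\big\||\partial w|^2\big\|_*^{1/2}\le Dc\le0.21\,c. \tag{4.2}$$

Let $*dH=-H_y\,dx+H_x\,dy$ and $\omega=d\arg g-*dH$. The form $d\arg g-*du$ has length $2|\mu|$, so $|\omega|\le2|\mu|+2|\partial w|$. Put $\chi=\sin(\pi(H-t_0)/c)$, which vanishes on $\partial\Omega$. By (iii), (4.1) and (4.2),

$$\|\chi\omega\|_{L^2(\Omega)}\le 0.62\,c\,\|\partial\chi\|_{L^2(\Omega)}=0.31\,c\,\|\nabla\chi\|_{L^2(\Omega)}. \tag{4.3}$$

For a regular value $t\in(t_0,t_0+c)$ of $H$, orient $\Gamma_t=\{H=t\}$ as part of the boundary of $\{H>t\}$. A closed form has the same integral over $\Gamma_t$ as over $\Gamma$. In particular

$$\Phi=-\int_{\Gamma_t}*dH=\int_{\Gamma_t}|\nabla H|\,ds\ge0$$

does not depend on $t$, and $I=\int_\Gamma d\arg g$ satisfies

$$I+\Phi=\int_{\Gamma_t}\omega\le\int_{\Gamma_t}|\omega|\,ds. \tag{4.4}$$

The coarea formula gives

$$\int_\Omega\chi^2|\nabla H|^2=\frac{c\Phi}2,\qquad\int_\Omega|\nabla\chi|^2=\frac{\pi^2}{c^2}\cdot\frac{c\Phi}2.$$

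Multiply (4.4) by $\sin^2(\pi(t-t_0)/c)$ and integrate in $t$. The Cauchy–Schwarz inequality and (4.3) yield

$$\frac c2(I+\Phi)\le\int_\Omega\chi^2|\omega|\,|\nabla H|\le0.31\,\pi\cdot\frac{c\Phi}2.$$

Since $0.31\,\pi<1$, we conclude that $I\le0$. Q.E.D.

## 5. THE LOWER BOUND

In this section and the next, $A$ and $F$ are analytic near $\overline{\mathbf D}$, condition (1.3) holds, and $|F|=1$ and $|F\wedge A|\le\varkappa$ on $\mathbf T$. By the maximum principle, $|F|\le1$ and $|F\wedge A|\le\varkappa$ on $\mathbf D$.

Fix real parameters $q>2$ and $0\le\eta\le(q-2)/2$, and put

$$\beta=\frac q{q-1},\qquad\gamma=\frac{\varkappa}{\delta^q},\qquad\zeta_0=1-\frac1q.$$

Define

$$\zeta=\delta^{-2}|F|^2|B|^{2/(q-1)},\qquad U=\{z\in\overline{\mathbf D}:\zeta(z)>\zeta_0\}.$$

The set $U$ contains $\mathbf T$, and neither $F$ nor $B$ vanishes on its closure. On $U$ define

$$y=\log|F|^2,\qquad Y=\frac{|F\wedge F'|}{|F|^2},\qquad\psi=|F|^{q-2}\Big(\frac{\zeta_0}\zeta\Big)^{\eta}.$$

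Then $\Delta y=Y^2$ and $0<\psi\le1$. With $b=(q-2)/2-\eta\ge0$, the function $\log\psi-by$ is harmonic. Therefore

$$\Delta\psi=\psi\,|\partial\log\psi|^2+b\,\psi Y^2. \tag{5.1}$$

Let $\Lambda$ be the supremum of $\|\psi Y^2\|_*$ over all smoothly bounded $\Omega$ with $\overline\Omega\subset U\cap\mathbf D$. From (5.1) and (i) we get

$$\big\|\psi\,|\partial\log\psi|^2\big\|_*\le1\ \text{ for each such }\Omega,\qquad b\Lambda\le1. \tag{5.2}$$

Also $\psi Y^2\le\Delta y$, and $\delta^2/2\le|F|^2\le1$ on $U$. So (i) gives

$$\Lambda\le\log(2/\delta^2). \tag{5.3}$$

Estimating measures by Laplacians of bounded functions in this way is Uchiyama's device; compare [11] and [7, Lemma 4.5].

**PROPOSITION 5.1.** *Let $0<\varepsilon<1$. If*

$$\gamma^2\le(1-\varepsilon)c_q^2\qquad\text{and}\qquad125\,q\gamma\sqrt{\Lambda(1+\Lambda)}\le\varepsilon, \tag{5.4}$$

*then $\langle A,F\rangle$ has no zero on $\mathbf T$ and $\operatorname{wno}\langle A,F\rangle\le\beta L$.*

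*Proof.* Where $\zeta>0$ define, using the same local branch of $B^\beta$,

$$g=\frac{\langle A,F\rangle}{|F|^2B^\beta},\qquad W=\frac{F\wedge A}{B^\beta},\qquad S=\frac{|W|^2}{|F|^4}.$$

The function $g$ is multiplicative and $W$ is locally analytic. Since $\zeta^q=\delta^{-2q}|F|^{2q}|B|^{2\beta}$, we have

$$S\le\gamma^2|F|^{2q-4}\zeta^{-q}. \tag{5.5}$$

We first find a set $\Omega$ to which Lemma 4.1 can be applied. By (1.4), $|A|^2=|F|^2|B|^{2\beta}(|g|^2+S)$. So (1.3) and (5.5) give

$$1\le\zeta(|g|^2+S)\le\zeta|g|^2+\gamma^2\zeta^{1-q}.$$

Now $c_q^2=\zeta_0^{q-1}/q$. The first condition in (5.4) therefore implies

$$\zeta|g|^2\ge1-\frac{1-\varepsilon}q\qquad\text{wherever }\zeta\ge\zeta_0.$$

Thus $g$ has no zero on $\overline U$. Put $u=\log|g|$ and $c=2\varepsilon/(5q)$. Where $\zeta=\zeta_0$ we have

$$u>\tfrac12\log(1+\varepsilon/q)>c,$$

the last inequality because $\varepsilon/q\le\frac12$. On $\mathbf T$ we have $u\le0$.

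By Sard's theorem there is a $t_0>0$ with $t_0+c<\frac12\log(1+\varepsilon/q)$ such that $t_0$ and $t_0+c$ are regular values of $u$. Let

$$\Omega=\{z\in U:t_0<u<t_0+c\},\qquad\Gamma=\{z\in U:u=t_0\}.$$

Then $\Omega$ is smoothly bounded and $\overline\Omega\subset U\cap\mathbf D$. Orient $\Gamma$ as part of $\partial\Omega$. The set $\{z\in U:u\le t_0\}$ is compact, and its oriented boundary is $\mathbf T-\Gamma$. Hence

$$\int_\Gamma d\arg g=\int_{\mathbf T}d\arg g=2\pi\big(\operatorname{wno}\langle A,F\rangle-\beta L\big).$$

If $\Gamma$ is empty we are done. Otherwise it suffices to verify (4.1).

Differentiation and (1.4) give

$$\bar\partial g=\frac{\langle W,F\wedge F'\rangle}{|F|^4},\qquad\Delta g=\frac{\langle W'-2(\partial y)W,\ F\wedge F'\rangle}{|F|^4}.$$

Since $\zeta_0^{-q}\le4$ and $2\eta\le q$, (5.5) shows that $S\le4\gamma^2\psi^2$ on $U$. Put

$$Z=\frac{|W'-(2\partial y+\partial\log\psi)W|}{|F|^2}.$$

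Then

$$|\bar\partial g|^2\le4\gamma^2\psi Y^2,\qquad|\Delta g|\le ZY+2\gamma\,\psi\,|\partial\log\psi|\,Y. \tag{5.6}$$

For analytic $W$ and real $v$ one has

$$\Delta(|W|^2e^{-v})=\big(|W'-(\partial v)W|^2-|W|^2\Delta v\big)e^{-v}.$$

With $v=2y+\log\psi$ this reads

$$Z^2/\psi=\Delta(S/\psi)+(2+b)(S/\psi)Y^2.$$

Here $0\le S/\psi\le4\gamma^2\psi\le4\gamma^2$. So (i) and (5.2) give

$$\|Z^2/\psi\|_*\le4\gamma^2\big(1+(2+b)\Lambda\big)\le8\gamma^2(1+\Lambda).$$

Combining this with (5.6), (5.2) and (ii), we obtain

$$\big\||\bar\partial g|^2\big\|_*^{1/2}\le2\gamma\sqrt\Lambda,\qquad\|\Delta g\|_*\le\gamma\sqrt{8\Lambda(1+\Lambda)}+2\gamma\sqrt\Lambda.$$

Both are at most $5\gamma\sqrt{\Lambda(1+\Lambda)}$. By (5.4) this is at most $\varepsilon/(25q)=c/10$, so Lemma 4.1 applies. Q.E.D.

*Proof of Theorem 1.1.* Only the lower bounds remain. Let $\varkappa=\varkappa_M(A)$ and take $F$ from Lemma 3.1. Let $q>\max(p,2)$. The inequality $q>p$ is equivalent to $\beta L<M+1$, so the conclusion of Proposition 5.1 fails. Hence (5.4) fails for $\eta=0$ and $\varepsilon=\frac12$. Since $c_q^2\ge1/(eq)$, we get

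$$\gamma>(2eq)^{-1/2}\qquad\text{or}\qquad250\,q\gamma\sqrt{\Lambda(1+\Lambda)}>1. \tag{5.7}$$

By (5.2), $\Lambda\le2/(q-2)$, so $\Lambda(1+\Lambda)\le2q/(q-2)^2$. As $250\sqrt2<400$, either alternative in (5.7) gives

$$\varkappa_M(A)\ge\frac{q-2}{400\,q}\cdot\frac{\delta^q}{\sqrt q}\qquad\text{for every }q>\max(p,2). \tag{5.8}$$

When $p>2$, let $q\downarrow p$ to obtain part (1).

When $p\le2$ use (5.3) instead. It gives $\sqrt{\Lambda(1+\Lambda)}\le\Lambda+\frac12\le2\log(2/\delta)$. Insert this in (5.7) and let $q\downarrow2$ to obtain part (2). Q.E.D.

## 6. THE BEST CONSTANT

The first condition in (5.4) already contains the constant of Example 2.1. We now show that for small $\delta$ a better choice of $\eta$ makes the second condition follow from the first.

**LEMMA 6.1.** *Let $\eta=(q-2)/4$ and $\delta\le\sigma<1$. Then*

$$\eta\Lambda\le\sigma^\eta+\frac{4L}{\sigma(q-1)\log(1/\delta)}.$$

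*Proof.* We have $\psi=|F|^{4\eta}(\zeta_0/\zeta)^\eta$. At a point of $U$ where $|F|^2\le\sigma\zeta$, this gives $\psi\le\sigma^\eta|F|^{2\eta}$. Hence at such a point

$$\eta\,\psi Y^2\le\sigma^\eta\,\eta|F|^{2\eta}Y^2\le\sigma^\eta\,\Delta|F|^{2\eta}.$$

Now consider a point of $U\cap\mathbf D$ where $|F|^2>\sigma\zeta$. There $|F|^2>\sigma/2$. The inequality $|F(0)|^2+|F'(0)|^2\le1$ and Möbius invariance give $|F'|^2\le(1-|F|^2)(1-|z|^2)^{-2}$. Using $Y\le|F'|/|F|$ and $x^{2\eta}(1-x)\le1/(2\eta)$ for $0\le x\le1$, we find

$$\eta\,\psi Y^2\le\sigma^{-1}(1-|z|^2)^{-2}.$$

At the same point $|B|^{2/(q-1)}<\delta^2/\sigma\le\delta$, so $2\log(1/|B|)>(q-1)\log(1/\delta)$.

Combining the two cases, we have throughout $U\cap\mathbf D$

$$\eta\,\psi Y^2\le\sigma^\eta\,\Delta|F|^{2\eta}+\frac2{\sigma(q-1)\log(1/\delta)}\cdot\frac{\log(1/|B|)}{(1-|z|^2)^2}. \tag{6.1}$$

Let $\mathcal G(z,w)=\log|(1-\bar wz)/(z-w)|$, and let $d\nu$ be area measure divided by $(1-|w|^2)^2$. For $\Omega\subset\mathbf D$ the kernel of $G$ is at most $\frac2\pi\mathcal G$. Also $\log(1/|B|)=\sum_i\mathcal G(\cdot,z_i)$, summed over the zeroes of $B$. By the Cauchy–Schwarz inequality and the invariance of $\nu$,

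$$\frac2\pi\int_{\mathbf D}\mathcal G(z,w)\,\mathcal G(w,z_i)\,d\nu(w)\le\frac2\pi\int_{\mathbf D}\log^2|w|\,d\nu(w)=\frac{\pi^2}6<2.$$

So $\|(1-|z|^2)^{-2}\log(1/|B|)\|_*\le2L$. Applying (i) to (6.1) proves the lemma. Q.E.D.

*Proof of Theorem 1.2.* Choose $\sigma\in(0,1)$ and then $R\ge\log(1/\sigma)$ so that

$$\frac{4p_0}{p_0-2}\Big(\sigma^{(p_0-2)/4}+\frac4{\sigma R}\Big)\le\Big(\frac\varepsilon{200}\Big)^2,\qquad(1-e^{-4R})^{-1/2}\le1+\varepsilon.$$

Let $p\ge p_0$ and $\log(1/\delta)\ge R(M+1-L)$. Then $\delta\le e^{-R}\le\sigma$, and the upper bound follows from (2.1).

For the lower bound, suppose that $A$ satisfies (1.3) and the hypotheses of Lemma 3.1, and that $\varkappa=\varkappa_M(A)\le(1-\varepsilon)c_p\delta^p$. Take $F$ from that lemma. Since $(1-\varepsilon)^2<1-\varepsilon$, we can choose $q$ slightly larger than $p$ so that

$$\gamma^2\le(1-\varepsilon)c_q^2\le1/q.$$

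Take $\eta=(q-2)/4$. Then $q/\eta\le4p_0/(p_0-2)$ and $L/(q-1)\le L/(p-1)=M+1-L$. Lemma 6.1 therefore gives $q\Lambda\le(\varepsilon/200)^2$. Consequently

$$125\,q\gamma\sqrt{\Lambda(1+\Lambda)}\le125\sqrt{2q\Lambda}\le\varepsilon.$$

Proposition 5.1 now yields $\operatorname{wno}\langle A,F\rangle\le\beta L<M+1$, which contradicts Lemma 3.1. Q.E.D.

**REMARKS.** (1) By Corollary 1.3, condition (1.3) gives no bound for $\varkappa_L$ that is independent of $L$. An arbitrarily small proportion of extra zeroes restores such a bound. If $0<\varepsilon<1$ and $M=\lfloor(1+\varepsilon)L\rfloor$, then (5.8) with $q=1+1/\varepsilon$ gives

$$K(L,M,\delta)\ge\frac{(1-\varepsilon)\sqrt\varepsilon}{400(1+\varepsilon)^{3/2}}\;\delta^{1+1/\varepsilon}.$$

Since $p\to1+1/\varepsilon$ as $L\to\infty$, (2.1) shows that no smaller exponent works for all $L$.

(2) Example 2.1 is exactly extremal at $\delta=1$, that is, $K(L,M,1)=p^{-1/2}$. In this case $|A|=1$ a.e. on $\mathbf T$, so $I-\tau$ is a positive operator whose trace is

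$$\sum_n n|\hat A(n)|^2=\lim_{r\to1}\frac1{1-r^2}\Big(1-\frac1{2\pi}\int_0^{2\pi}|A(re^{i\theta})|^2\,d\theta\Big).$$

Since $|A|\ge|B|$, this is at most the same limit for $B$, which is $L$. Hence $(M+1)(1-\lambda_M)\le L$, or $\lambda_M\ge1/p$.

Thus for $p>2$ the example is extremal at $\delta=1$ and asymptotically extremal as $\delta\to0$. We do not know whether it is extremal for every $\delta$ when $p$ is large.

(3) For $p\le2$, Theorem 1.1 determines the exponent of $\delta$ but not the logarithmic factor. Its case $L=M=0$ is Carleson's theorem with Uchiyama's bound, deduced here from the Toeplitz form (1.2) by counting winding numbers. Helton [8, §4, Remark (2)] pointed to the lack of a simple direct passage from Carleson's condition to the operator inequality. For a different potential theoretic proof of the Corona theorem see [3].
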